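# Inference on the Rank of a Matrix under Heteroskedasticity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Fang (2019) show that a conventional test of $\mathrm H_0:\mathrm{rank}(\Pi_0)\le r$ can over-reject when the true rank is below $r$. The covariance matrix in their counterexample cannot arise when $\Pi_0=E[VZ^\top]$ is estimated from i.i.d. data. We ask what can go wrong in that setting, assuming only that $\mathrm{vec}(VZ^\top)$ has a finite, nonsingular covariance matrix. For testing whether a square matrix has full rank, the robust Cragg–Donald test with its usual $\chi^2(1)$ critical value is pointwise asymptotically valid on the entire null, at every level up to $1/2$. The Kleibergen–Paap test, in contrast, over-rejects at all sufficiently small levels in a $2\times2$ design. For any dimensions and any $r$, the mean of the null limit of the Chen–Fang statistic never exceeds the largest mean of the associated rank-$r$ limits. Finally, at every such distribution with rank below $r$, their one-step bootstrap tests over-reject along some contiguous null sequence. In the square full rank problem, the sequence can be chosen so that a 5% test rejects with limiting probability above 12%.

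## 1 Introduction

Whether a linear instrumental variable (IV) model is identified, and how many factors or latent types a model needs, are questions about an unknown $m\times k$ matrix $\Pi_0$ with $m\ge k$. For a given $r<k$, they lead to
$$
\mathrm H_0:\mathrm{rank}(\Pi_0)\le r\qquad\text{vs.}\qquad \mathrm H_1:\mathrm{rank}(\Pi_0)>r. \tag{1}
$$
Conventional critical values are derived for $\mathrm{rank}(\Pi_0)=r$. They remain valid on all of $\mathrm H_0$ if the limit law at rank $r$ dominates those at smaller ranks, which Cragg and Donald (1993) proved for their statistic under restrictive conditions. Chen and Fang (2019) give a numerical example in which dominance fails for the statistic of Kleibergen and Paap (2006). They then construct bootstrap tests that are pointwise exact at every null rank.

Their leading application is a cross moment $E[VZ^\top]$. With i.i.d. data, however, no distribution of $(V,Z)$ produces the covariance matrix of their example. This raises a question that seems not to have been asked: can heteroskedasticity alone, without clustering or serial correlation, make a conventional rank test over-reject at a lower rank?

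Our starting point is that each observation contributes a matrix of rank one. The relevant Gaussian limit is therefore a sum of rank-one matrices with independent coefficients, and its minors are harmonic polynomials in those coefficients. For i.i.d. data with a nonsingular covariance matrix, we obtain three sets of results.

First, let $m=k$ and $r=k-1$, as in a just-identified IV model. The robust Cragg–Donald (CD) test is then pointwise valid on all of $\mathrm H_0$ at every level $\alpha\le1/2$ (Theorem 3.1). This follows from a tail bound that is free of the covariance matrix and extends to local perturbations. The choice of statistic matters, because the Kleibergen–Paap (KP) test can fail at sufficiently small levels (Proposition 3.3).

Second, for all $m$, $k$ and $r$, dominance holds in mean for the statistic of Chen and Fang. The mean of its limit at a lower rank is at most the largest mean of the associated rank-$r$ limits (Theorem 3.2).

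Third, Chen and Fang leave open whether their tests control size under all local null perturbations. For their one-step tests the answer is negative at every distribution with rank below $r$, for all dimensions and levels (Theorem 3.3).

The answer to our question is not complete. We do not settle the validity of the CD test when $m>k$ or $r<k-1$, or that of the KP test at conventional levels. We make no claim of uniform validity.

The closest positive results concern the subvector Anderson–Rubin statistic, which is a rank statistic. Guggenberger et al. (2012) prove a chi-squared bound under homoskedasticity, and Guggenberger, Kleibergen and Mavroeidis (2024) extend it to covariance matrices that are approximately Kronecker products. Those results are uniform and allow overidentification, but they restrict the form of heteroskedasticity, which we do not. Lee (2014) shows that the bound can fail for general covariance matrices. Lane and Windmeijer (2025) derive and simulate KP limits under heteroskedastic weak instruments, and Drton and Xiao (2016) bound Wald statistics at singular points. That pointwise exact tests may lack local size control is well known (Andrews and Guggenberger, 2010; Fang and Santos, 2019). What is new in Theorem 3.3 is that the failure occurs in every design.

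Our tail bound adapts a principle from spectral geometry: volume concentrates exponentially around the zero set of an eigenfunction (Funano and Sakurai, 2019). The mean bound uses a ratio of symmetric functions familiar from volume sampling (Deshpande et al., 2006).

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|Y\|_\Omega^2=\mathrm{vec}(Y)^\top\Omega^{-1}\mathrm{vec}(Y)$. The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, and $\phi_j(Y)=\sum_{l>j}\sigma_l^2(Y)$. The set of $p\times q$ matrices with orthonormal columns is $\mathbb S^{p\times q}$. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

Section 2 explains what independence rules out. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Motivations and Overview

Let $\hat\Pi_n$ estimate $\Pi_0$, and let $\hat\Omega_n$ estimate its asymptotic covariance matrix $\Omega_0$. The CD statistic (Cragg and Donald, 1997) is
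$$
T_{n,\mathrm{cd}}=n\min_{\mathrm{rank}(\Pi)\le r}\|\hat\Pi_n-\Pi\|^2_{\hat\Omega_n}.
$$
Chen and Fang use $n\phi_r(\hat\Pi_n)$, a statistic of Robin and Smith (2000). When $m=k$ and $r=k-1$, the KP statistic, in the form they study, is
$$
T_{n,\mathrm{kp}}=\frac{n\sigma_k^2(\hat\Pi_n)}{(\hat q\otimes\hat p)^\top\hat\Omega_n(\hat q\otimes\hat p)},
$$
where $\hat p$ and $\hat q$ are the left and right singular vectors for $\sigma_k(\hat\Pi_n)$. In this case both the CD and KP tests use $\chi^2(1)$ critical values.

Take $m=k=2$ and $\Pi_0=0$. With i.i.d. data and $\hat\Pi_n=n^{-1}\sum_iV_iZ_i^\top$, the Gaussian limit $\mathcal M$ of $\sqrt n\hat\Pi_n$ satisfies
$$
\mathrm{Cov}(\mathcal M_{11},\mathcal M_{22})=\mathrm{Cov}(\mathcal M_{12},\mathcal M_{21}). \tag{2}
$$
Indeed, both sides equal the expected product of the four coordinates of $(V,Z)$. In the counterexample of Chen and Fang, the two sides are $-0.9\sqrt5$ and $0.9\sqrt5$. Their simulation of it draws observations that are themselves matrices of rank two.

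Clusters of two observations, each contributing one column, remove this restriction. They can produce, for independent standard normal $\xi_i$ and $\epsilon>0$,
$$
\mathcal M=\begin{pmatrix}\xi_1&\xi_2\\-\xi_2&\xi_1\end{pmatrix}+\epsilon\begin{pmatrix}\xi_3&\xi_4\\\xi_4&-\xi_3\end{pmatrix}. \tag{3}
$$
Put $\rho_1^2=\xi_1^2+\xi_2^2$ and $\rho_2^2=\xi_3^2+\xi_4^2$, so that $\det\mathcal M=\rho_1^2-\epsilon^2\rho_2^2$. The CD statistic for $r=1$ has the limit $(\rho_1-\epsilon\rho_2)^2/(1+\epsilon^2)$. As $\epsilon\to0$ this tends to $\chi^2(2)$, and the rejection rate of the 5% test tends to 14.6%.

The test fails here because $\det\mathcal M$ nearly always has the same sign, so $\mathcal M$ can stay far from the singular matrices. Equation (2) says that $E[\det\mathcal M]=0$. The next section turns this restriction into inequalities in every dimension.

## 3 The Asymptotic Theory

### 3.1 The Limit Distributions

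Let $r_0=\mathrm{rank}(\Pi_0)\le r$, and set
$$
a=m-r_0,\qquad b=k-r_0,\qquad s=r-r_0.
$$
Let the columns of $P_2\in\mathbb S^{m\times a}$ and $Q_2\in\mathbb S^{k\times b}$ span the left and right null spaces of $\Pi_0$.

**Assumption 3.1.** (i) $\sqrt n(\hat\Pi_n-\Pi_0)\xrightarrow{L}\mathcal M+\Delta$, where $\Delta$ is nonrandom, $\mathrm{vec}(\mathcal M)\sim N(0,\Omega_0)$ and $\Omega_0$ is nonsingular; (ii) $\hat\Omega_n\xrightarrow{p}\Omega_0$.

A fixed distribution of the data corresponds to $\Delta=0$, and other values describe local perturbations. Define
$$
G=P_2^\top\mathcal MQ_2,\qquad D=P_2^\top\Delta Q_2,\qquad \Sigma=\mathrm{Var}(\mathrm{vec}\,G).
$$

**Assumption 3.2.** $G\overset d=\sum_{i=1}^N\xi_iA_i$, where $\xi\sim N(0,I_N)$ and the nonrandom matrices $A_i$ have rank one.

Borrowing a term from quantum information (Werner, 1989), we then call $\Sigma$ *separable*. By an *i.i.d. design* we mean that $(V_i,Z_i)$ are i.i.d., $\Pi_0=E[VZ^\top]$, $\Omega_0=\mathrm{Var}(\mathrm{vec}\,VZ^\top)$ is finite and nonsingular, and $\hat\Pi_n$ and $\hat\Omega_n$ are the sample analogs.

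**Lemma 3.1.** *(i) Every i.i.d. design satisfies Assumptions 3.1 and 3.2 with $\Delta=0$.*

*(ii) For each i.i.d. design and each $\Delta$, there is a contiguous sequence of i.i.d. laws with $E_n[VZ^\top]=\Pi_0+\Delta/\sqrt n$ along which both assumptions hold.*

*(iii) Every nonsingular separable matrix is the $\Omega_0$ of an i.i.d. design with $\Pi_0=0$.*

The proof of separability also covers regression coefficients with serially uncorrelated scores, since their influence functions have rank at most one.

**Proposition 3.1.** *Under Assumption 3.1,*
$$
n\phi_r(\hat\Pi_n)\xrightarrow{L}\phi_s(G+D),\qquad T_{n,\mathrm{cd}}\xrightarrow{L}\min_{\mathrm{rank}(Y)\le s}\|G+D-Y\|_\Sigma^2 .
$$

The first limit is due to Chen and Fang (2019, Theorem 3.1 and Proposition 3.2). The second is an instance of Chernoff (1954).

### 3.2 The Conventional Tests

Our main result bounds the CD limit for square matrices.

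**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold with $m=k$ and $r=k-1$.*

*(i) If $\kappa\equiv\sqrt b-\|D\|_\Sigma/2>0$, then for every $x>0$,*
$$
\limsup_{n\to\infty}P(T_{n,\mathrm{cd}}>x^2)\le\frac1{\cosh^2(\kappa x)}. \tag{4}
$$

*(ii) Let $\Delta=0$ and $\alpha\in(0,1/2]$, and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2(1)$. Then*
$$
\limsup_{n\to\infty}P(T_{n,\mathrm{cd}}>q_{1-\alpha})\le\alpha,
$$
*with equality if and only if $r_0=k-1$.*

Part (i) applies to local alternatives as well as to local nulls, so it also limits power. Suppose $\|D\|_\Sigma\le c\sqrt b$ with $c<2$. At any fixed level, the limiting rejection rate then tends to zero as $b\to\infty$, uniformly over separable $\Sigma$. The constant 2 is sharp.

**Proposition 3.2.** *Let $c>2$ and $\alpha\in(0,1)$. For each $k$ there are a $k\times k$ i.i.d. design with $\Pi_0=0$ and a perturbation with $\|D\|_\Sigma\le c\sqrt k$ such that, for $r=k-1$,*
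$$
\lim_{k\to\infty}\liminf_{n\to\infty}P(T_{n,\mathrm{cd}}>q_{1-\alpha})=1.
$$

The KP and CD statistics are asymptotically equivalent when $r_0=r$. Nevertheless, Theorem 3.1(ii) is false for the KP statistic.

**Proposition 3.3.** *There are a $2\times2$ i.i.d. design with $\Pi_0=0$ and a constant $C>0$ such that, for $r=1$ and all large $t$,*
$$
\liminf_{n\to\infty}P(T_{n,\mathrm{kp}}>t)\ge C\,t^{1/4}\,P(\chi^2(1)>t).
$$

In this design, the ratio of the KP test's limiting rejection rate to its nominal level diverges as the level tends to zero.

### 3.3 The Singular Value Statistic

We now allow arbitrary $m$, $k$ and $r$. The statistic $n\phi_r(\hat\Pi_n)$ is not pivotal, so its rank-$r$ limits form a family. Consider a matrix of rank $r$ whose null spaces lie inside those of $\Pi_0$. With the same $\mathcal M$, the limit at that matrix is $\|P^\top GQ\|^2$ for some $P\in\mathbb S^{a\times(a-s)}$ and $Q\in\mathbb S^{b\times(b-s)}$. Each such limit is a weighted sum of independent $\chi^2(1)$ variables. The largest mean and the largest weight in the family are
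$$
\mu=\max_{P,Q}E\|P^\top GQ\|^2,\qquad \omega^2=\max_{P,Q}\lambda_{\max}\big(\mathrm{Var}(\mathrm{vec}\,P^\top GQ)\big).
$$

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(i) For all $m$, $k$ and $r$, we have $E[\phi_s(G)]\le\mu$. Moreover, for every $x>0$,*
$$
P\big(\phi_s(G)>(\sqrt\mu+\omega x)^2\big)\le e^{-x^2/2}.
$$

*(ii) If $m=k$ and $r=k-1$, then $P(\phi_s(G)>\omega^2x^2)\le\cosh^{-2}(\sqrt b\,x)$ for every $x>0$. For $\alpha\le1/2$, the $(1-\alpha)$-quantile of $\phi_s(G)$ is at most $\omega^2q_{1-\alpha}$, the largest such quantile among the rank-$r$ limits.*

Separability cannot be dropped. In example (3), $E[\phi_1(G)]\to2$ and $\mu\to1$ as $\epsilon\to0$.

### 3.4 Local Properties of the Bootstrap Tests

Fix $\alpha\in(0,1)$, and let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\phi_s(G)$. By homogeneity, $\phi_s(G)$ is the product of $\|G\|_\Sigma^2\sim\chi^2(ab)$ and an independent positive variable. Its cdf is therefore continuous and strictly increasing on $[0,\infty)$.

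Under this condition, Chen and Fang (2019, proof of Theorem 3.2) show that the critical values of their one-step tests CF-A and CF-N converge in probability to $c_{1-\alpha}$. They require a consistent bootstrap for $\mathcal M$ and a tuning sequence that tends to zero more slowly than $n^{-1/2}$. The convergence persists along contiguous sequences, so the limiting rejection rate is
$$
\pi(D)=P\big(\phi_s(G+D)>c_{1-\alpha}\big).
$$
For $\Delta=P_2DQ_2^\top$, the matrix $\Pi_0+\Delta/\sqrt n$ has rank $r_0+\mathrm{rank}(D)$. It satisfies $\mathrm H_0$ exactly when $\mathrm{rank}(D)\le s$.

**Theorem 3.3.** *Let Assumption 3.1 hold with $r_0<r$, and let $\alpha\in(0,1)$.*

*(i) Under Assumption 3.2, there is a rank-one matrix $A$ with $\pi(tA)>\alpha$ for all sufficiently small $t\ne0$.*

*(ii) If in addition $m=k$ and $r=k-1$, then*
$$
\sup_{\mathrm{rank}(D)\le s}\pi(D)\ \ge\ 2\bar\Phi\!\left(\frac{\operatorname{arccosh}(\alpha^{-1/2})}{\sqrt b}\right). \tag{5}
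$$

*(iii) Without Assumption 3.2, either the conclusion of (i) holds, or there is a matrix $A$ of full rank with $\pi(tA)<\alpha$ for all sufficiently small $t\neq0$.*

By Lemma 3.1(ii), the perturbations in (i) and (ii) are available in every i.i.d. design. Chen and Fang (2019, Section 3.3.1) ask whether their tests control size under all local nulls, and whether they have nontrivial power against all local alternatives. Part (iii) shows that the two properties never hold together at a point with $r_0<r$ and nonsingular $\Omega_0$.

**Remark 3.1.** The proofs of (i) and (iii) use only that $\phi_s$ is even, homogeneous of degree two, and almost everywhere positive. They apply equally to the CD statistic when its critical value is made pointwise exact at lower ranks.

### 3.5 Illustration: Just-Identified Linear IV Models

Consider $k$ regressors $Z$, $k$ instruments $V$, and a 5% test of underidentification. Here $b$ is the dimension of the unidentified subspace. Table 1 evaluates (4) and (5). Its entries hold for every i.i.d. design and are rounded in the safe direction.

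*Table 1. Asymptotic bounds at the 5% level*

| | $b=2$ | $b=3$ | $b=4$ | $b=6$ |
|---|---|---|---|---|
| CD: rejection rate at $\Delta=0$ is at most | 0.016 | 0.0045 | 0.0016 | 0.0003 |
| CD: rejection rate is below 5% for $\lVert D\rVert_\Sigma$ up to | 0.60 | 1.24 | 1.77 | 2.67 |
| CF-A, CF-N: rejection rate at some local null is at least | 0.123 | 0.208 | 0.276 | 0.373 |

Within the radius in the second row, the CD test keeps its level. By Theorem 3.3(i), the bootstrap tests keep their level within no positive radius. The perturbations behind the third row may be large.

## 4 Conclusion

Independent sampling makes the relevant covariance matrix of a sample cross moment separable. For full rank tests of square matrices at levels up to one half, this suffices for pointwise validity of the CD test, though not of the KP test. In all dimensions it gives dominance in mean for the singular value statistic, and it rules out local size control of the one-step bootstrap tests at lower ranks.

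The main open case is the CD test in overidentified models. There the null set has codimension greater than one, and our argument, which divides by a single harmonic polynomial, does not apply.

## References

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. *Econometric Theory* 26, 426–468.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. *Quantitative Economics* 10, 1787–1824. Numbering follows arXiv:1812.02337.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics* 25, 573–578.

Cragg, J. G. and Donald, S. G. (1993). Testing identifiability and specification in instrumental variable models. *Econometric Theory* 9, 222–240.

Cragg, J. G. and Donald, S. G. (1997). Inferring the rank of a matrix. *Journal of Econometrics* 76, 223–250.

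Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 225–247.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22, 38–59.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Review of Economic Studies* 86, 377–412.

Funano, K. and Sakurai, Y. (2019). Concentration of eigenfunctions of the Laplacian on a closed Riemannian manifold. *Proceedings of the AMS* 147. arXiv:1712.09084.

Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2024). A powerful subvector Anderson–Rubin test in linear instrumental variables regression with conditional heteroskedasticity. *Econometric Theory* 40. arXiv:2103.11371.

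Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2649–2666.

Kleibergen, F. and Paap, R. (2006). Generalized reduced rank tests using the singular value decomposition. *Journal of Econometrics* 133, 97–126.

Lane, S. and Windmeijer, F. (2025). Overidentification testing with weak instruments and heteroskedasticity. arXiv:2509.21096.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Lee, J. H. (2014). Asymptotic sizes of subset Anderson–Rubin tests with weakly identified parameters and general covariance structure. Working paper.

Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. *Canadian Journal of Mathematics* 9, 305–312.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

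Werner, R. F. (1989). Quantum states with Einstein–Podolsky–Rosen correlations admitting a hidden-variable model. *Physical Review A* 40, 4277–4281.

# Supplemental Appendix

Under Assumption 3.2, write $A(y)=\sum_iy_iA_i$ for $y\in\mathbf R^N$. If $L$ has columns $\mathrm{vec}(A_i)$, then $\Sigma=LL^\top$. Since $\Sigma$ is nonsingular, $A(\cdot)$ is onto and
$$
\|Y\|_\Sigma=\min\{\|y\|:A(y)=Y\}. \tag{A.1}
$$
We use two standard facts about a 1-Lipschitz function $F$ of $\xi\sim N(0,I_N)$; see Ledoux (2001, Chapter 2).

- *Isoperimetry:* if $P(F\le u)\ge\Phi(v)$, then $P(F\le u+x)\ge\Phi(v+x)$ for all $x\ge0$.
- *Concentration:* $P(F>E[F]+x)\le e^{-x^2/2}$ for all $x\ge0$.

## Appendix A: Proofs of Main Results

**Proof of Lemma 3.1.** (i) Assumption 3.1 follows from the central limit theorem and the law of large numbers. The matrices $\mathrm{vec}(A)\mathrm{vec}(A)^\top$ with $\mathrm{rank}(A)=1$ and $\|A\|=1$ form a compact set, and all have trace one. Their finite nonnegative combinations therefore form a closed convex cone.

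The matrix $U=(P_2^\top V)(Q_2^\top Z)^\top$ has rank at most one and mean $P_2^\top\Pi_0Q_2=0$. Hence $\Sigma=E[\mathrm{vec}(U)\mathrm{vec}(U)^\top]$ lies in this cone, which is Assumption 3.2.

(ii) The linear map $h\mapsto E[h(V,Z)VZ^\top]$, defined on bounded functions with mean zero, is onto. Otherwise some nontrivial linear combination of the entries of $VZ^\top$ would be uncorrelated with every bounded function. It would then be constant, contradicting the nonsingularity of $\Omega_0$.

Choose $h$ with image $\Delta$, and set $dP_n=(1+h/\sqrt n)\,dP$ for large $n$. This path is differentiable in quadratic mean with score $h$. Contiguity and Le Cam's third lemma give Assumption 3.1 with the same $\mathcal M$ (van der Vaart, 1998, Chapters 6 and 25).

(iii) Write $A_i=v_iz_i^\top$. Take $(V,Z)=(\sqrt Nv_I,\varepsilon z_I)$, where $I$ is uniform on $\{1,\dots,N\}$ and $\varepsilon$ is an independent random sign. ∎

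**Proof of Proposition 3.1.** We verify the second limit. Rotate so that $\Pi_0$ is zero outside a nonsingular upper left block $S$ of order $r_0$. For $H$ in a bounded set and large $n$, the matrix $\Pi_0+H/\sqrt n$ has rank at most $r$ if and only if
$$
\mathrm{rank}\Big(H_{22}-n^{-1/2}H_{21}(S+n^{-1/2}H_{11})^{-1}H_{12}\Big)\le s.
$$
The sets of admissible $H$ thus contain zero and converge on bounded sets to $\{H:\mathrm{rank}(H_{22})\le s\}$. By the extended continuous mapping theorem, $T_{n,\mathrm{cd}}$ converges to the minimum of $\|\mathcal M+\Delta-H\|^2_{\Omega_0}$ over this set. Minimizing over the three unrestricted blocks leaves the norm given by the marginal covariance matrix $\Sigma$. ∎

**Proof of Theorem 3.1.** Here $a=b$ and $s=b-1$. Let $f(y)=\det A(y)$. This polynomial is homogeneous of degree $b$, and it is nonzero because $A(\cdot)$ is onto. Since $A_i$ has rank one, $f$ is affine in each $y_i$, and hence harmonic.

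Let $d(y)$ be the distance from $y$ to $\{f=0\}$. By (A.1), we can choose $\delta$ with $A(\delta)=D$ and $\|\delta\|=\|D\|_\Sigma$. Again by (A.1),
$$
\min_{\det Y=0}\|A(\xi)+D-Y\|_\Sigma=d(\xi+\delta). \tag{A.2}
$$
Proposition 3.1 and the portmanteau theorem give
$$
\limsup_{n\to\infty}P(T_{n,\mathrm{cd}}>x^2)\le P(d(\xi+\delta)\ge x).
$$
Part (i) follows from Lemma C.1.

For (ii), the limit is exactly $\chi^2(1)$ when $b=1$. When $b\ge2$, Lemma C.2 gives strict inequality, because $\sqrt{q_{1-\alpha}}\ge\Phi^{-1}(3/4)>2/3$. ∎

**Proof of Proposition 3.2.** Let $V$ and $U$ be independent $N(0,I_k)$ vectors, let $\varepsilon$ be an independent random sign, and set $Z=\varepsilon V+U/k$. Then $\Pi_0=0$. As an operator on matrices, $\Omega_0$ is
$$
B\mapsto\mathrm{tr}(B)I_k+B+B^\top+k^{-2}B,
$$
which is nonsingular. Thus
$$
\mathcal M\overset d=\zeta I_k+(W_1+W_1^\top)/\sqrt2+W_2/k,
$$
where $\zeta$ and the entries of $W_1$ and $W_2$ are independent standard normals. The usual Gaussian norm bounds (Davidson and Szarek, 2001) give $\sigma_1(\mathcal M)\le2\sqrt k+O_p(1)$.

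Take $\Delta=c\sqrt kI_k$, so that $\|\Delta\|_{\Omega_0}^2=c^2k^2/(k+2+k^{-2})\le c^2k$. For unit vectors $p$ and $q$ we have $\mathrm{Var}(p^\top\mathcal Mq)\le4$. By the Cauchy–Schwarz inequality, $\sigma_1(Y)\le2\|Y\|_{\Omega_0}$ for every $Y$. The square root of the CD limit is therefore at least
$$
\sigma_k(\mathcal M+\Delta)/2\ge(c-2)\sqrt k/2-O_p(1),
$$
which diverges. ∎

**Proof of Theorem 3.2.** (i) Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$. Let $\lambda$ be the vector of squared singular values of $A(y)$, and put $F_j(y)=e_j(\lambda)$. By the Cauchy–Binet formula, $F_j(y)$ is the sum of the squared $j\times j$ minors of $A(y)$.

For $\epsilon>0$, define the vector field
$$
\Xi(y)=\frac{\nabla F_{s+1}(y)}{2(F_s(y)+\epsilon)}.
$$
It is smooth, and it and its derivatives grow at most polynomially. Since $F_{s+1}$ is homogeneous of degree $2(s+1)$, Gaussian integration by parts gives
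$$
E\left[\frac{(s+1)F_{s+1}(\xi)}{F_s(\xi)+\epsilon}\right]=E[\xi^\top\Xi(\xi)]=E[\mathrm{div}\,\Xi(\xi)]. \tag{A.3}
$$

We bound the divergence at a point $y$ where $A(y)$ has full rank, which is almost every point. Use the singular vectors of $A(y)$ as bases, so that $A(y)$ is diagonal with entries $\sigma_l$. Fix $i$, and let $H$ be the matrix of $A_i$ in these bases.

For $S\subset\{1,\dots,b\}$, write $\sigma_S=\prod_{l\in S}\sigma_l$ and $\lambda_S=\sigma_S^2$. Let $H_{(S)}$ be $H$ with the rows and columns in $S$ deleted, and set
$$
B_i=\sum_{|S|=s}\lambda_S\|H_{(S)}\|^2 .
$$
For each $S$ of size $s$, the sum of $\|H_{(S)}\|^2$ over $i$ equals $E\|P^\top GQ\|^2$ for a pair $(P,Q)$ determined by $y$ and $S$. Hence
$$
\sum_iB_i\le\mu\,e_s. \tag{A.4}
$$

Let primes denote derivatives with respect to $\lambda$ in the direction $w$ with $w_l=\sigma_lH_{ll}$. Only principal minors of a diagonal matrix are nonzero, so $\partial_iF_j=2e_j'$.

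Because $H$ has rank one, every minor is affine in $y_i$. Thus $\frac12\partial_i^2F_{s+1}$ is the sum of the squared derivatives of the minors of order $s+1$. These derivatives are as follows.

- For rows $S\cup\{j\}$ and columns $S\cup\{l\}$, with $j\ne l$ outside $S$, the derivative is $\pm\sigma_SH_{jl}$.
- For rows and columns both equal to $J$, it is $\sum_{l\in J}\sigma_{J\setminus l}H_{ll}$.
- For all other minors it is zero.

Squaring and summing gives
$$
\tfrac12\partial_i^2F_{s+1}=B_i+e_{s+1}'',\qquad
e_{s+1}''=\sum_{|J|=s+1}\ \sum_{l\ne l'\in J}(\sigma_{J\setminus l}H_{ll})(\sigma_{J\setminus l'}H_{l'l'})\le sB_i .
$$
The last step uses $\sum_{l\ne l'}x_lx_{l'}\le s\sum_lx_l^2$ for $s+1$ numbers. By Lemma C.3,
$$
\partial_i\Xi_i=\frac{B_i}{e_s+\epsilon}+\frac{e_{s+1}''e_s-2e_{s+1}'e_s'+\epsilon e_{s+1}''}{(e_s+\epsilon)^2}
\le\frac{B_i}{e_s+\epsilon}\left(1+\frac{s\epsilon}{e_s+\epsilon}\right).
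$$
With (A.4), this yields $\mathrm{div}\,\Xi\le\mu\{1+s\epsilon/(e_s+\epsilon)\}$. Let $\epsilon\downarrow0$ in (A.3). Monotone and bounded convergence give $E[(s+1)e_{s+1}/e_s]\le\mu$. Finally,
$$
(s+1)e_{s+1}=\sum_{|S|=s}\lambda_S\sum_{l\notin S}\lambda_l\ge e_s\,\phi_s(A(y)),
$$
so $E[\phi_s(G)]\le\mu$.

For the tail bound, recall that $\sqrt{\phi_s(Y)}=\min_Q\|YQ\|$ over $Q\in\mathbb S^{b\times(b-s)}$. The range of $A(y)Q$ has dimension at most $b-s\le a-s$. For a suitable $P$ we therefore have $\|A(y)Q\|=\|P^\top A(y)Q\|\le\omega\|y\|$. So $y\mapsto\sqrt{\phi_s(A(y))}$ is $\omega$-Lipschitz, and its Gaussian mean is at most $\sqrt\mu$. Concentration completes the proof of (i).

(ii) Now $\omega^2$ is the maximum of $\mathrm{Var}(p^\top Gq)$ over unit vectors. For every singular $Y$,
$$
\sigma_b(G)\le\sigma_1(G-Y)\le\omega\|G-Y\|_\Sigma .
$$
By (A.2), $\phi_s(A(\xi))\le\omega^2d(\xi)^2$. Lemmas C.1 and C.2 give the claims. For $b=1$ the quantile claim holds with equality. ∎

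**Proof of Theorem 3.3.** The function $\pi$ is smooth and even, with $\pi(0)=\alpha$. Hence
$$
\pi(tA)=\alpha+\tfrac12t^2\mathcal H(A)+O(t^4)
$$
for a quadratic form $\mathcal H$. Differentiating the Gaussian density twice gives
$$
E[\mathcal H(G)]=E\big[(\|G\|_\Sigma^2-ab)\,1\{\phi_s(G)>c_{1-\alpha}\}\big].
$$
Condition on $G/\|G\|_\Sigma$. Then $\|G\|_\Sigma^2\sim\chi^2(ab)$, and the event has the form $\{\|G\|^2_\Sigma>u\}$ with $0<u<\infty$ almost surely. It follows that
$$
E[\mathcal H(G)]>0. \tag{A.5}
$$

(i) Under Assumption 3.2, $E[\mathcal H(G)]=\sum_i\mathcal H(A_i)$. So $\mathcal H(A_i)>0$ for some $i$.

(ii) Put $x=\operatorname{arccosh}(\alpha^{-1/2})/\sqrt b$. Theorem 3.2(ii) gives $c_{1-\alpha}\le\omega^2x^2$. Choose unit vectors with $\mathrm{Var}(p^\top Gq)=\omega^2$, and a matrix $D$ of rank $b-1$ with $p^\top D=0$ and $Dq=0$. The second order expansion of Chen and Fang (2019, Proposition 3.1(ii)) gives, as $t\to\infty$,
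$$
\phi_s(G+tD)=t^2\phi_s(D+G/t)\to(p^\top Gq)^2 .
$$
Thus $\pi(tD)\to P(\omega^2\chi^2(1)>c_{1-\alpha})\ge2\bar\Phi(x)$.

(iii) If $\mathcal H$ takes a negative value, it does so at some matrix of full rank, since such matrices are dense. Otherwise $\mathcal H$ is positive semidefinite, and its zeros form a subspace. This subspace is proper by (A.5). The rank-one matrices span the whole space, so $\mathcal H$ is positive at one of them. ∎

## Appendix B: Comparisons with the KP Test

**Proof of Proposition 3.3.** Let $E_{jl}$ be the matrix units, and put $v_\pm=(\sqrt2,\pm1)^\top$. The five rank-one matrices
$$
v_+v_+^\top/\sqrt2,\quad v_-v_-^\top/\sqrt2,\quad E_{11},\quad\sqrt3E_{12},\quad\sqrt3E_{21}
$$
generate the nonsingular separable matrix
$$
\Omega_0=\begin{pmatrix}5&0&0&2\\0&5&2&0\\0&2&5&0\\2&0&0&1\end{pmatrix}.
$$
By Lemma 3.1(iii), it arises from an i.i.d. design with $\Pi_0=0$.

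Write $\mathrm{vec}(\mathcal M)=\Omega_0^{1/2}\xi$ with $\xi\sim N(0,I_4)$. Let $p$ and $q$ be the singular vectors for $\sigma_2(\mathcal M)$, and set
$$
\nu=\Omega_0^{1/2}\mathrm{vec}(pq^\top),\qquad F(\xi)=\frac{\nu}{\|\nu\|}-\frac{\xi}{\|\xi\|}.
$$
Then $\sigma_2(\mathcal M)=\xi^\top\nu$. The singular values are almost surely distinct and positive, so the continuous mapping theorem gives
$$
T_{n,\mathrm{kp}}\xrightarrow{L}T=\frac{(\xi^\top\nu)^2}{\|\nu\|^2}=\|\xi\|^2\Big(1-\tfrac12\|F\|^2\Big)^2\ge\|\xi\|^2\big(1-\|F\|^2\big). \tag{B.1}
$$
The map $F$ depends only on the direction of $\xi$. It is smooth wherever the singular values are distinct and positive.

Consider the curve $M_\epsilon=\mathrm{diag}(2,1)+3\epsilon(E_{12}-E_{21})$. For $p=(\epsilon,1)^\top$ and $q=(-\epsilon,1)^\top$, we have
$$
M_\epsilon q=p+O(\epsilon^2),\qquad M_\epsilon^\top p=q+O(\epsilon^2).
$$
Since the singular value 1 of $M_0$ is simple, these are the singular vectors for $\sigma_2(M_\epsilon)$ up to $O(\epsilon^2)$. Direct multiplication gives
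$$
\Omega_0\mathrm{vec}(pq^\top)=\mathrm{vec}(M_\epsilon)+O(\epsilon^2).
$$
So $\nu=\xi+O(\epsilon^2)$ and $F=O(\epsilon^2)$ along the curve.

Thus $F$ has a zero on the unit sphere at which its derivative vanishes in one tangent direction. In suitable local coordinates,
$$
\|F\|\le C_1(x_1^2+|x_2|+|x_3|).
$$
It follows that $P(\|F\|\le\eta)\ge C_2\eta^{5/2}$ for small $\eta$.

Take $\eta^2=1/(t+1)$. By (B.1) and the independence of $\|\xi\|$ and $F$, for large $t$,
$$
P(T>t)\ge P(\chi^2(4)>t+1)\,C_2(t+1)^{-5/4}\ge C_3t^{-1/4}e^{-t/2}.
$$
Since $P(\chi^2(1)>t)\le t^{-1/2}e^{-t/2}$, the portmanteau theorem gives the result. ∎

## Appendix C: Auxiliary Lemmas

In the first two lemmas, $f$ is a nonzero harmonic polynomial on $\mathbf R^N$, homogeneous of degree $b\ge1$, and $d$ is the distance to $\{f=0\}$.

**Lemma C.1.** *Let $X\sim N(\delta,I_N)$ and $\kappa=\sqrt b-\|\delta\|/2>0$. Then $P(d(X)\ge x)\le\cosh^{-2}(\kappa x)$ for all $x>0$.*

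**Proof.** We use the classical logarithmic derivative argument for Hardy inequalities. Off the zero set, let $W=\nabla f/f$. Homogeneity and harmonicity give
$$
y^\top W(y)=b,\qquad \mathrm{div}\,W=-\|W\|^2 .
$$
Fix $\epsilon\in(0,x)$. If $d(y)\ge\epsilon$, then $f$ has constant sign on the open ball of radius $\epsilon$ about $y$. The gradient estimate for positive harmonic functions then gives $\|W(y)\|\le N/\epsilon$.

Define the bounded Lipschitz function
$$
\psi=\sinh\big(\kappa(\min\{d,x\}-\epsilon)_+\big).
$$
The field $\psi^2W$, extended by zero, is locally Lipschitz and bounded, with bounded divergence. Gaussian integration by parts therefore gives $E[(X-\delta)^\top\psi^2W]=E[\mathrm{div}(\psi^2W)]$. Rearranging and completing the square,
$$
b\,E[\psi^2]=E\Big[2\psi W^\top\big(\nabla\psi+\tfrac12\psi\delta\big)-\psi^2\|W\|^2\Big]\le E\big\|\nabla\psi+\tfrac12\psi\delta\big\|^2 .
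$$
Minkowski's inequality yields $\kappa^2E[\psi^2]\le E\|\nabla\psi\|^2$.

Because $d$ is 1-Lipschitz, $\|\nabla\psi\|^2\le\kappa^2(1+\psi^2)$ almost everywhere on $\{d<x\}$. On $\{d\ge x\}$ the function $\psi$ is constant, so its gradient vanishes almost everywhere. Cancelling $E[\psi^2;d<x]$ leaves
$$
\sinh^2\big(\kappa(x-\epsilon)\big)\,P(d\ge x)\le P(d<x).
$$
Let $\epsilon\downarrow0$ and add $P(d\ge x)$ to both sides. ∎

**Lemma C.2.** *If $X\sim N(0,I_N)$, $b\ge2$ and $x\ge2/3$, then $P(d(X)\ge x)<2\bar\Phi(x)$.*

**Proof.** Let $h(x)=2\bar\Phi(x)\cosh^2(\sqrt2x)$. The normal mean residual life $\varphi(x)/\bar\Phi(x)-x$ is decreasing and equals $\sqrt{2/\pi}<0.8$ at zero. So for $x\ge0$,
$$
(\log h)'(x)\ge2\sqrt2\tanh(\sqrt2x)-x-0.8 .
$$
The right side is concave. It exceeds $0.6$ at $x=2/3$ and $0.008$ at $x=2$. Thus $h$ increases on $[2/3,2]$, and $h(2/3)>1.1$. Lemma C.1 proves the claim on this interval.

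Lemma C.1 also gives
$$
P(d\ge2)\le\cosh^{-2}(2\sqrt2)<0.014<\bar\Phi(2).
$$
By isoperimetry, $P(d\ge x)\le\bar\Phi(x)$ for all $x>2$. ∎

**Lemma C.3.** *Let $0\le s<b$. On $(0,\infty)^b$, derivatives in any fixed direction satisfy $e_{s+1}''e_s\le2e_{s+1}'e_s'$.*

**Proof.** Marcus and Lopes (1957) prove that $e_j/e_{j-1}$ is concave on the positive orthant for $1\le j\le b$. Hence $R=e_{s+1}/e_s$ is concave, and so is $\ell=\log e_s=\sum_{j=1}^s\log(e_j/e_{j-1})$. Differentiating $e_{s+1}=Re_s$ gives
$$
\frac{e_{s+1}''e_s-2e_{s+1}'e_s'}{e_s^2}=R''+R\big(\ell''-(\ell')^2\big)\le0 .
$$
∎
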